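# Learning a Lipschitz Constant per Layer: The Optimal Number of Gradient Evaluations for Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient descent can give each of the $k$ layers of a network its own learning rate, provided that the Lipschitz constants of the layers are known. We determine what it costs to learn these constants during training when the loss is not convex. Suppose that the tuned learning rates guarantee an approximately stationary point within $O(T)$ steps. We show that a randomized algorithm which is not given the constants obtains the same guarantee from $\widetilde O(T+k)$ evaluations of the loss and its gradient. The spread of the constants and a bound on the third derivative enter only through logarithms, and the number of weights does not enter at all. We also prove that every randomized algorithm needs $\Omega(T+k)$ evaluations. The upper bound counts evaluations only, and the algorithm is not computationally efficient.

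**Keywords** Neural networks · Nonconvex optimization · Adaptive learning rate · Lipschitz constant · Oracle complexity

## 1 Introduction

The weights of a neural network are divided into layers, $w=(w^{(1)},\dots,w^{(k)})$, and the curvature of the loss $f$ can differ between layers by orders of magnitude. It is therefore natural to train with one learning rate per layer:

$$w_{t+1}^{(j)}=w_t^{(j)}-\alpha_j\nabla_j f(w_t),\qquad j=1,\dots,k. \tag{1}$$

If the layers have Lipschitz constants $L_1,\dots,L_k$ (Definition 1), the choice $\alpha_j=1/L_j$ lowers the loss by at least $\frac12\|\nabla f(w_t)\|_*^2$, where

$$\|g\|_*^2=\sum_{j=1}^k\frac{|g^{(j)}|^2}{L_j}. \tag{2}$$

From an initial gap $\Delta$, a point with $\|\nabla f\|_*\le\varepsilon$ is then reached in $O(T)$ steps, where $T=\Delta/\varepsilon^2$.

In practice the constants are unknown. Ioannou, Tagaris and Stafylopatis [1] ask whether they can be learned as training proceeds. Suppose we know only that they lie in $[1,\rho]$. One safe learning rate for all layers needs $O(\rho T)$ steps. Training one layer at a time with backtracking needs $O(kT+k\log\rho)$. In both cases the lack of information multiplies the training time.

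This paper shows that the necessary and sufficient number of evaluations is $T+k$, up to logarithmic factors. Each layer is thus paid for only once, with a polylogarithmic number of gradients. Once $T\ge k$, learning the constants costs at most a polylogarithmic factor over knowing them.

## 2 Related Work

The case of a single unknown constant is well understood. Backtracking handles it, as do WNGrad [2] and, for convex losses, the rule of Malitsky and Mishchenko [3]. AdaLip [1] estimates a constant for each layer from differences of consecutive gradients. Its theorem is a regret bound for a nonincreasing scalar learning rate on convex losses, and it makes no comparison with tuned per-layer rates.

AdaGrad [4] and its relatives adapt to anisotropic smoothness in a weaker sense. Their nonconvex guarantees [5] bound $\sum_j|\nabla_jf|$ in terms of $\sum_jL_j$. By Cauchy–Schwarz, a bound on (2) implies a bound of that kind, but the converse fails. Zhuang, Cutkosky and Orabona [6] learn per-coordinate rates on nonconvex losses through surrogates that contain a known smoothness constant.

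The closest earlier work is multidimensional backtracking, by Kunstner, Portella, Schmidt and Harvey [7]. On strongly convex losses it matches the best per-coordinate rates up to a factor $\sqrt{2k}$, with $\widetilde O(k)$ additional backtracking steps. Convexity is what turns a failed step into a cutting plane there. The hypergradient analysis of [8] also assumes convexity, and the version for weakly convex objectives in [9] regularizes the feedback. Strongly convex losses with an unknown diagonal metric are also treated in [10], and quadratics in [11]. For nonconvex losses, we know of no published bound for (2) in which $T$ is not multiplied by a power of $k$ or $\rho$. The lower bound $\Omega(T)$ is due to Carmon, Duchi, Hinder and Sidford [12].

Several of our tools come from other areas. Charging each mistake to information gained is the method of Russo and Van Roy [13], and Bubeck, Dekel, Koren and Peres [14] combined it with the minimax theorem. Lemma 2 is an algorithmic form of the Calderón–Zygmund estimate with a logarithmic loss [15, 16]. One step of its proof is in the spirit of the John–Nirenberg inequality [17]. Lemma 4 uses random probes as in [18] and subsampling as in Maurey's method [19].

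The contributions are the following:

- An upper bound of $\widetilde O(T+k)$ evaluations for nonconvex losses with unknown per-layer constants (Theorem 1).
- A bound of $\widetilde O(1/\mu+k)$ under the Polyak–Łojasiewicz inequality, with neither the convexity nor the factor $\sqrt{2k}$ of [7] (Corollary 1).
- A lower bound of $\Omega(T+k)$ for all randomized algorithms (Theorem 2).

## 3 Theoretical Analysis

### 3.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm and for the size of a set. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. The indicator vector of a set $S$ is $\mathbf 1_S$. The letters $c,C$ denote positive absolute constants.

**Definition 1** An *instance* with parameters $(k,\rho,M,\Delta)$ is a twice differentiable loss $f$, together with constants $L_1,\dots,L_k\in[1,\rho]$, such that $f(0)-\inf f\le\Delta$, the Hessian is $M$-Lipschitz, and

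$$|v^\top\nabla^2f(w)\,v|\le\sum_{j=1}^kL_j|v^{(j)}|^2\qquad\text{for all }v,w. \tag{3}$$

An algorithm knows the parameters, the sizes of the layers and the target $\varepsilon$. It does not know the $L_j$. One *evaluation* returns $f(w)$ and $\nabla f(w)$ at a point of its choice. The algorithm *succeeds* if it outputs a point with $\|\nabla f\|_*\le\varepsilon$. We assume $T\ge1$ and set

$$\ell=\big\lceil C_\star\ln\big(2k\rho T(1+\varepsilon M)\big)\big\rceil ,$$

where $C_\star$ is a sufficiently large absolute constant. Thus $\ell$ exceeds every other absolute constant below. Also, each fixed polynomial in $k,\rho,T,\varepsilon M,\ell$ that occurs below is at most $e^{\ell/100}$. A function is *tame* if its value, its gradient, its Hessian and the Lipschitz constant of its Hessian are all bounded by $e^{\ell/100}$.

### 3.2 Background

We first restate the problem as a search for a hidden set. After replacing $f(w)$ by $f(\varepsilon w)/\varepsilon^2$ and adding a constant, we may assume $\varepsilon=1$, $f(0)=T$ and $f\ge0$. Fix a smooth nondecreasing function $\Psi$ that is the identity on $[0,2]$ and constant on $[3,\infty)$. Put $\tilde f=T\,\Psi(f/T)$.

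Let an *index* be a pair $i=(j,l)$, where $j$ is a layer and $0\le l\le\lceil\log_2\rho\rceil$. There are $n\le k\ell$ indices. The unknown constants determine the *hidden set*

$$S=\{(j,\lceil\log_2L_j\rceil):j\le k\}.$$

At a point $w$ with $f(w)\le T$, let $v_i$ be a vector of length $2^{-l/2}$ in layer $j$ that points along $\nabla_jf(w)$. Its direction is arbitrary if this gradient vanishes. Define

$$\gamma_i=2^{-l/2}|\nabla_jf(w)|,\qquad \phi(\alpha)=\tilde f\Big(w-\sum_i\alpha_iv_i\Big),\quad\alpha\in\mathbb R^n.$$

**Lemma 1** *The function $\phi$ is tame and $\nabla\phi(0)=-\gamma$. For an absolute constant $C_0$ and every $\alpha$,*

$$\|(\nabla^2\phi(\alpha))_{SS}\|\le C_0,\qquad\|\nabla f(w)\|_*^2\le2\sum_{i\in S}\gamma_i^2. \tag{4}$$

### 3.3 Learning the Lipschitz Constants

Suppose that $S$ is random with a known law, and let $\pi_i=\Pr(i\in S)$. We will use these marginals, scaled down by a power of $\ell$, as learning rates. Three lemmas show that if such a step is likely to fail, a few more evaluations reveal information about $S$.

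The first lemma turns a large Hessian into a large trace.

**Lemma 2** *Let $u:\mathbb R^n\to\mathbb R$ be tame. Suppose we are given $a\ge1$ and a point at which $\|\nabla^2u\|_F\ge a$. With $\ell^{O(1)}$ evaluations, and with probability at least $1-e^{-2\ell}$, one can find a point $x$ and a number $A\ge a$ such that*

$$\|\nabla^2u(x)\|_F\le A,\qquad|\operatorname{tr}\nabla^2u(x)|\ge A\ell^{-20}.$$

We will apply it after a linear change of variables built from the law of $S$. Fix a power of two $q\ge1$ and let

$$U_q=\{i:1/q\le\pi_i<2/q\}.$$

**Definition 2** A *design* consists of a nonempty set $U\subseteq U_q$, a diagonal matrix of signs $\Sigma$, and a power of two $s\in[1,n]$. Its *covariance* is $Q=\frac q{|U|}\Sigma K_{U,s}\Sigma$, where

$$K_{U,s}=\mathbb E\Big[\big(1-\tfrac1{2s}\big)^{|S\cap U|}\,\mathbf 1_{S\cap U}\mathbf 1_{S\cap U}^\top\Big]. \tag{5}$$

A set $U$ has *density $d$ at level $\tau$* if some event $\mathcal E$ satisfies $\Pr(\mathcal E)\le1/(qd)$ and $\Pr(\mathcal E\mid i\in S)\ge\tau$ for all $i\in U$. A design is *$\tau$-regular* if its set has density $s/(\ell|U|)$ at level $\tau$.

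Every covariance has trace at most 2. The set $U_q$ has density $1/q$ at level 1. The design $(\{i\},I,1)$ is 1-regular, and its covariance is at least $\frac12e_ie_i^\top$. The second lemma says that regular designs can detect any direction.

**Lemma 3** *Let $U\subseteq U_q$ have density $d$ at level $\tau\ge2/\ell$, and let $v\neq0$ be supported on $U$. Then there is a $(\tau-1/\ell)$-regular design on a subset of $U$ whose covariance satisfies $v^\top Qv\ge d|v|^2\ell^{-4}$.*

The third lemma measures the information in one matrix–vector product. Give each index three independent uniform labels $\omega_i,\omega_i',\omega_i''\in[0,1]$, independent of everything else, and write $\boldsymbol\omega$ for the whole collection. Let $\mathcal A_R$ be the set of indices that have a label at most $1/R$. The labels are used only in the analysis.

**Lemma 4** *Let $1\le q,\Gamma\le e^{\ell/100}$, and let $S$ be a random set of indices with all marginals at most $2/q$. Let $(U,s,G)$ be random and possibly dependent on $S$. Here $U$ is a nonempty set, $s\le n$ is a power of two, and $G$ is a symmetric matrix supported on $U\times U$. Compute $K_{U,s}$ by (5) from an independent copy of $S$, and assume:*

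*(a) $\mathbb E\langle G,K_{U,s}\rangle\ge1/3$;*

*(b) $|\mathbf 1_S^\top G\,\mathbf 1_S|\le q|S\cap U|/(100|U|)$;*

*(c) $\|G\|\le\Gamma q/s$ and $\|G\|_F^2\le\Gamma q^2/s$.*

*Let $z$ be an independent standard Gaussian vector. Let $Y$ be an observation that determines $U$, $s$, $z$ and a vector which, with probability at least $1-2e^{-\ell}$, lies within $e^{-\ell}$ of $Gz$. Then for some power of two $R\le n$, the mutual information satisfies*

$$I(S\cap\mathcal A_R\,;\,Y\mid\boldsymbol\omega)\ge\frac1{\Gamma\ell^6qR}.$$

The right-hand side can be very small. However, the entropy of $S\cap\mathcal A_R$ is only $\widetilde O(n/(qR))$, so the factor $qR$ cancels. This cancellation gives the linear dependence on the number of layers.

**Theorem 1** *There is a randomized algorithm that succeeds on every instance with probability at least $2/3$ and uses at most $(T+k)\,\ell^{\,C}$ evaluations.*

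**Corollary 1** *Suppose also that $\|\nabla f\|_*^2\ge2\mu(f-\inf f)$ everywhere, with $\mu\in(0,1]$ known. Then a point with $f-\inf f\le\delta$ can be found with probability at least $2/3$ from $\widetilde O(1/\mu+k)$ evaluations. The hidden factor is polylogarithmic in $k,\rho,1/\mu,\Delta/\delta$ and $2+M\sqrt\Delta$.*

**Theorem 2** *Let $T\ge C$ and $\rho,\ \varepsilon M\ge Ck^C$. For sufficiently large layers, every randomized algorithm that succeeds on all instances with probability at least $2/3$ needs $c(T+k)$ evaluations.*

All proofs are in Appendix A.

### 3.4 Motivation

On a convex loss, a failed step shows that the layers whose gradients changed have large constants. On a nonconvex loss this inference is wrong. The function $xy$ satisfies (3) with constants $(\lambda,1/\lambda)$ for every $\lambda>0$, so a large mixed derivative does not identify the layer at fault.

A bounded function, however, cannot resemble $xy$ at every scale. Its mixed derivative must eventually turn into pure second derivatives, and Lemma 2 finds a place where this happens. At that place the Hessian is large on an average candidate for $S$, whereas by (4) it is small on the true $S$. Lemma 4 converts this discrepancy into information.

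## 4 Proposed Optimization Framework

### 4.1 The Algorithm

We describe an algorithm that is given a prior on instances with finite support. The proof of Theorem 1 removes the prior by the minimax theorem.

**Algorithm 1** Descent with posterior learning rates

Start at $w=0$ and repeat the following round.

1. Compute the posterior law of $S$ given all previous observations. Keep this law fixed throughout the round.
2. If $\sum_i\pi_i\gamma_i^2\le1/100$, output $w$.
3. Choose a power of two $q\le e^{\ell/100}$ with $\sum_{i\in U_q}\gamma_i^2/q\ge1/\ell$.
4. Set $\alpha_i=\gamma_i/(q\ell^{27})$ for $i\in U_q$, and $\alpha_i=0$ otherwise.
5. If $\phi(\alpha)\le\phi(0)-\frac12\gamma^\top\alpha$, move to $w-\sum_i\alpha_iv_i$.
6. Otherwise, find by bisection a point $x$ on the segment $[0,\alpha]$ with $\|(\nabla^2\phi(x))_{U_qU_q}\|\ge q\ell^{27}/4$, and run Algorithm 2.

Every accepted move has the form (1). Algorithm 2 only gathers observations for later rounds.

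**Algorithm 2** Examination of a failed step

Start from $x$ with $U=U_q$, $d=1/q$ and $\theta_{\rm old}=0$. Repeat at most $\ell/2$ times.

1. With $H=(\nabla^2\phi(x))_{UU}$, let $\Theta=\max\big(d\|H\|,\ \sqrt d\max_i|He_i|\big)$. Find a value $\theta\ge\Theta/2$ that equals either $d|Hb|$ for a unit vector $b$, or $\sqrt d\,|He_i|$ for an index $i$.
2. If $\theta<2\theta_{\rm old}$, draw a standard Gaussian vector $z$, evaluate $H\Sigma z$, and return.
3. Use Lemma 3 to build two regular designs such that $Q=Q_1+Q_2$ satisfies $\|Q^{1/2}HQ^{1/2}\|_F\ge\theta\ell^{-4}$.
4. Apply Lemma 2 to $y\mapsto\phi(x+Q^{1/2}y)$, and move $x$ to the corresponding point.
5. Let $(U,\Sigma,s)$ be the design with the larger estimated value of $|\langle\nabla^2\phi(x),Q_r\rangle|$, $r=1,2$. Set $d=s/(\ell|U|)$ and $\theta_{\rm old}=\theta$.

Submatrices are padded with zeros wherever necessary.

### 4.2 Implementation Details

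Since the Hessian is Lipschitz, two gradients give a Hessian–vector product to any prescribed accuracy. In Algorithm 2, Step 1 uses the power method for $\|H\|$ and Gaussian probes for the row norms. Step 5 averages Gaussian quadratic forms.

The minimax argument requires finitely many strategies. We therefore round every query and every answer to a grid, and take posteriors with respect to the rounded observations. Each quantity used above is a value, a gradient, a Hessian–vector product, or a difference quotient at a scale bounded below in terms of $\ell$. A fine enough grid makes all of them as accurate as we wish, and every comparison in the proofs has slack. The mesh depends on the parameters and the layer sizes, but not on the prior. We suppress these errors except in Lemma 4, where information is measured and they are included explicitly.

## 5 Discussion and Future Work

### 5.1 What Is Learned

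Many vectors $L$ can satisfy (3) for the same loss, so the constants are not identifiable in general. Theorem 1 applies to each valid vector, and in particular to the most favourable one. A layer may also be a single weight, which gives the upper bound for per-coordinate learning rates.

### 5.2 Theoretical versus Practical Cost

Theorem 1 is a statement about oracle complexity. The algorithm computes posteriors over exponentially many sets, the minimax step gives no efficient procedure, and the exponent of $\ell$ is large. Whether polynomial computation can achieve the same bound remains open.

### 5.3 Assumptions

The evaluations are exact, so minibatch noise is not covered. The bound $M$ limits the number of scales that Lemma 2 must examine. It enters only logarithmically, but we do not know whether it can be removed.

## 6 Conclusion

The per-layer Lipschitz constants of a nonconvex loss can be learned well enough to match the guarantee of tuned learning rates. Up to logarithmic factors, this takes $T+k$ gradient evaluations, and no randomized algorithm can use fewer.

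## Appendix A Proofs

### Proof of Lemma 1

One step of (1) with $\alpha_j=1/L_j$, together with $f\ge0$, gives $\|\nabla f\|_*^2\le2f$. We have

$$\nabla^2\tilde f=\Psi'(f/T)\nabla^2f+\Psi''(f/T)\nabla f\nabla f^\top/T,$$

and the derivatives of $\Psi$ vanish unless $f\le3T$. Hence $\tilde f$ satisfies (3) with constants $C_0L_j$. For the same reason, its value, gradient, Hessian and Hessian Lipschitz constant are polynomially bounded in the parameters. So $\phi$ is tame.

Near $w$ we have $\tilde f=f$, which gives $\nabla\phi(0)=-\gamma$. Finally, $S$ contains one index $(j,l)$ per layer, and this index satisfies $\frac12<2^{-l}L_j\le1$. Both parts of (4) follow. □

### Proof of Lemma 2

A *state* is a pair $(x,t)$ with $x\in\mathbb R^n$ and $t>0$. For $\xi\sim N(0,tI)$ define

$$D_{x,t}(\xi)=\frac{u(x+\xi)-u(x)-\nabla u(x)^\top\xi}{t},$$

$$\kappa_A(x,t)=\mathbb E\min(1,D_{x,t}^2/A^2),\qquad\beta_A(x,t)=\Pr(|D_{x,t}|>A).$$

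Write $\xi=\sqrt t\,z$. Tameness gives

$$\big\|D_{x,t}-\tfrac12z^\top\nabla^2u(x)z\big\|_4\le e^{-\ell/4}\ \ \text{if }t\le e^{-\ell},\qquad\|D_{x,t}\|_2\le e^{-\ell/4}\ \ \text{if }t\ge e^{\ell}. \tag{A.1}$$

For $A\ge1$, moving $t$ to the nearest point of $[e^{-\ell},e^\ell]$ therefore changes $\kappa_A$ by at most $4e^{-\ell/4}$. We do this whenever we estimate $\kappa_A$ or adopt a state.

A Gaussian quadratic form $P=\frac12z^\top Hz$ satisfies $\|P\|_4\le3\|P\|_2$ and $\|P\|_2\ge\|H\|_F/\sqrt2$. By (A.1) and the Paley–Zygmund inequality,

$$\|\nabla^2u(x)\|_F\ge A\quad\Longrightarrow\quad\kappa_A(x,e^{-\ell})\ge c. \tag{A.2}$$

For independent $\xi,\xi'\sim N(0,tI)$ we also have the identity

$$2D_{x,2t}(\xi+\xi')=D_{x,t}(\xi)+D_{x+\xi,t}(\xi')+X,\qquad X=\frac{(\nabla u(x+\xi)-\nabla u(x))^\top\xi'}{t}. \tag{A.3}$$

Lemmas 5 and 6, proved at the end of this appendix, rest on these facts.

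The procedure holds a number $a$ and a state with $\kappa_a\ge\ell^{-6}$. By (A.2), the input provides such a state. In each stage we set $A=2a$.

Lemma 5 gives $O(\ell^2)$ laws on states $(x',t')$, which can be sampled without evaluating $u$. For at least one of them,

$$\mathbb E\,\beta_A(x',t')\ge\ell^{-19}\qquad\text{or}\qquad\mathbb E\min\big(1,|\operatorname{tr}\nabla^2u(x')|/A\big)\ge\ell^{-19}. \tag{A.4}$$

Draw $\ell^{80}$ states from each law. From each draw $(x',t')$ form two candidates: the state $(x',e^{-\ell})$, and a random state produced by Lemma 6. Estimate $\kappa_A$ at every candidate to within $\ell^{-6}$. If some estimate is at least $2\ell^{-6}$, adopt that candidate, replace $a$ by $A$, and start a new stage.

Suppose the first alternative in (A.4) holds. Then a draw has $\beta_A\ge\ell^{-20}$ with probability at least $\ell^{-20}$. By Lemma 6, it yields a candidate with $\kappa_A\ge\ell^{-5}$ with probability at least $\ell^{-71}$. So a new stage starts, except with probability $e^{-4\ell}$.

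If no new stage starts, we may therefore assume that the second alternative holds. Then, except with probability $e^{-4\ell}$, some draw has $|\operatorname{tr}\nabla^2u(x')|\ge A\ell^{-19}/2$. By (A.2), every draw has $\|\nabla^2u(x')\|_F\le A$. Averages of $\ell^{O(1)}$ Gaussian quadratic forms thus estimate all the traces to within $A\ell^{-19}/8$. We return $A$ and the point with the largest absolute estimate.

Since $|D_{x,t}|\le e^{\ell/100}|z|^2$, the inequality $\kappa_a\ge\ell^{-6}$ forces $a\le e^{\ell/10}$. There are therefore at most $\ell$ stages. By the Hoeffding and Bernstein inequalities, $\ell^{O(1)}$ samples per estimate make the total failure probability at most $e^{-2\ell}$. □

### Proof of Lemma 3

Sort the coordinates of $v$ by decreasing magnitude. Some initial segment $U_1\subseteq U$ satisfies

$$|U_1|\,v_{\min}^2\ge\frac{|v|^2}{1+\ln n}\ge\frac{2|v|^2}\ell,\qquad v_{\min}=\min_{i\in U_1}|v_i|.$$

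Let $N=|S\cap U_1|$. For $i\in U_1$, let $s_i$ be the largest power of two with $\Pr(N\ge s_i\mid i\in S)\ge\tau-1/\ell$. Let $s$ be the most frequent value of $s_i$. Put $U_2=\{i\in U_1:s_i=s\}$ and $m=|U_2|$, so that $m\ge2|U_1|/\ell$. The design consists of $U_2$, the signs of $v$, and $s$.

Markov's inequality gives

$$\Pr(N\ge s)\le\frac{2|U_1|}{qs}\le\frac{\ell m}{qs}.$$

The event $\{N\ge s\}$ therefore shows that the design is $(\tau-1/\ell)$-regular.

Let $\mathcal E$ be the event that witnesses the density of $U$. By the maximality of $s_i$, we have $\Pr(\mathcal E,\,N<2s\mid i\in S)\ge1/\ell$ for every $i\in U_2$. Summing over $i$ and applying Cauchy–Schwarz,

$$\mathbb E\big[|S\cap U_2|^2;\,N<2s\big]\ge\frac{(m/(q\ell))^2}{\Pr(\mathcal E)}\ge\frac{dm^2}{q\ell^2}.$$

On $\{N<2s\}$ the weight in (5) is at least $1/4$. Hence

$$v^\top Qv\ge\frac{d\,m\,v_{\min}^2}{4\ell^2}\ge\frac{d|v|^2}{\ell^4}.\qquad\square$$

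### Proof of Lemma 4

Let $\mathbb E_1$ refer to the true joint law. Let $\mathbb E_2$ refer to the law in which $S$ is replaced by an independent copy, while $Y$ and $G$ are kept. Let $h_R^2=\int(\sqrt{dP_1}-\sqrt{dP_2})^2$, where $P_1,P_2$ are the two laws of $(S\cap\mathcal A_R,\boldsymbol\omega,Y)$. The mutual information in the statement is the Kullback–Leibler divergence of $P_1$ from $P_2$, so it is at least $h_R^2$.

Put $V_R=\Gamma\ell^3qR$. Suppose for a contradiction that $h_R^2<1/(\ell^3V_R)$ for every $R$. Expanding $dP_1-dP_2$ in terms of square roots shows that every bounded function $g$ of $(S\cap\mathcal A_R,\boldsymbol\omega,Y)$ satisfies

$$|\mathbb E_1g-\mathbb E_2g|\le2h_R\sqrt{\mathbb E_2g^2}+\|g\|_\infty h_R^2, \tag{A.5}$$

$$\mathbb E_1|g|\le2\,\mathbb E_2|g|+2\|g\|_\infty h_R^2. \tag{A.6}$$

*Step 1: the statistics.* Write $x=\mathbf 1_{S\cap U}$ and $N=|x|^2$. Define

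$$\hat x_i=Rx_i\mathbf 1[\omega_i\le1/R],\qquad\hat x_i'=Rx_i\mathbf 1[\omega_i'\le1/R].$$

Let $\chi$ be the indicator that no $i\in S\cap U$ has $\omega_i''\le1/(2s)$. Its mean over the labels is the weight in (5).

Consider $\tilde K=\mathbb E_2[\chi Nxx^\top\mid U,s]/s$. Because $Ne^{-N/2s}\le s$, its diagonal entries are at most $2/q$. Because $N^2e^{-N/2s}\le4s^2$, its row sums, and hence its eigenvalues, are at most $8s/q$.

For $R=2,4,\dots,s$, let $\Pi_R$ be the spectral projection of $\tilde K$ for the interval $(4R/q,8R/q]$. Let $\Pi_1$ be the projection for $[0,8/q]$, and let $\Pi_R=0$ for $R>s$. The bound on the diagonal of $\tilde K$ implies that $\sum_{R'\ge R}\Pi_{R'}$ has diagonal entries at most $1/R$.

Put $B_R=\Pi_R+2\sum_{R'>R}\Pi_{R'}$, and define

$$Z_R=\chi\,(\hat x^\top B_Rz)(z^\top G\,\Pi_R\hat x'),\qquad m_R=\mathbb E_zZ_R=\chi\,\hat x^\top B_RG\,\Pi_R\hat x'.$$

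Since $G$ is symmetric, $\sum_R\mathbb E\,m_R=\mathbb E[\chi\,x^\top Gx]$ under either law. Under the second law this is at least $1/3$, by (a).

For the first law, note that $qN/|U|$ lies in $[0,q]$ and has $\mathbb E_2$-mean at most 2. By (A.6) with $R=1$, its $\mathbb E_1$-mean is at most 6. So (b) gives $\sum_R\mathbb E_1m_R\le0.06$.

There are at most $\ell$ values of $R$. A contradiction therefore follows once we prove

$$|\mathbb E_1m_R-\mathbb E_2m_R|\le C\ell^{-3}. \tag{A.7}$$

Fix $R$, and write $Z,m,V,h$ for $Z_R,m_R,V_R,h_R$.

*Step 2: the second moment.* The bound on the diagonals of the projections gives $\mathbb E_\omega|B_R\hat x|^2\le8N$. Also $\mathbb E_{\omega'}[\hat x'\hat x'^\top]\preceq xx^\top+R\operatorname{diag}(x)$. Using $\mathbb E_z[(a^\top z)^2(b^\top z)^2]\le3|a|^2|b|^2$, we obtain

$$\mathbb E_2[Z^2\mid U,s,G]\le24s\operatorname{tr}\big(G\,\Pi_R(\tilde K+R\operatorname{diag}\tilde K)\Pi_RG\big)\le\frac{240sR}q\|G\|_F^2.$$

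By (c), $\mathbb E_2Z^2\le240V\ell^{-3}$.

*Step 3: comparison of the two laws.* Let $\bar Z$ be $Z$ clipped to $[-V,V]$. When $R\le s$, the variables $\chi,\hat x,\hat x'$ depend on $S$ only through $S\cap\mathcal A_R$. When $R>s$, we have $Z=0$. Replacing $Gz$ by its observed approximation therefore turns $\bar Z$ into a function of $(S\cap\mathcal A_R,\boldsymbol\omega,Y)$.

Under either law, this replacement changes $\bar Z$ by at most $(4V+2n^3)e^{-\ell}\le e^{-\ell/2}$ in $L^1$. Then (A.5), (A.6) and Step 2 give

$$|\mathbb E_1\bar Z-\mathbb E_2\bar Z|\le C\ell^{-3},\qquad\mathbb E_1\bar Z^2+\mathbb E_2\bar Z^2\le CV\ell^{-3}. \tag{A.8}$$

*Step 4: the bias of clipping.* This step holds under either law. Condition on everything except $z$. Then $Z=m\zeta^2+\nu\zeta\zeta'$ for a number $\nu$ and independent standard normals $\zeta,\zeta'$. Let $Z^-=-m\zeta^2+\nu\zeta\zeta'$. The pair $(\zeta,Z^-)$ has the same law as $(\zeta,-Z)$.

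Write $Z-\bar Z=r(Z)$. The function $r$ is odd, 1-Lipschitz and zero on $[-V,V]$. Hence

$$|\mathbb E\,m-\mathbb E\bar Z|=\tfrac12\big|\mathbb E[r(Z)-r(Z^-)]\big|\le2\,\mathbb E\big[|m|\zeta^2;\,|Z|>V\big].$$

Let $N_R,N_R'$ count the nonzero entries of $\hat x,\hat x'$. By (c),

$$|m|\le\Gamma qR\cdot\chi\,\frac Rs\,(N_R+N_R').$$

For $R\le s$ and $\lambda=R/(4s)$, averaging over the labels gives

$$\mathbb E[\chi e^{\lambda N_R}]=\Big(1-\frac1{2s}\Big)^N\Big(1+\frac{e^\lambda-1}R\Big)^N\le1.$$

Thus $\Pr(\chi RN_R/s>y)\le e^{-y/4}$, and the same holds for $N_R'$. Together with the Gaussian tail of $\zeta$, this gives

$$\mathbb E\big[|m|\zeta^2;\,|m|\zeta^2>V\big]\le C\Gamma qR\,e^{-c\ell^{3/2}}\le e^{-\ell}.$$

It follows that

$$|\mathbb E\,m-\mathbb E\bar Z|\le2V\Pr(|Z|>V)+2e^{-\ell}\le2\,\mathbb E\bar Z^2/V+2e^{-\ell}.$$

Combined with (A.8), this proves (A.7). □

### Proof of Theorem 1

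Fix a prior with finite support and run Algorithm 1.

*Step 1: the rounds are well defined.* Suppose the algorithm does not stop. Indices with $\pi_i\le1/(200|\gamma|^2)$ contribute at most $1/200$ to $\sum_i\pi_i\gamma_i^2$. The other indices lie in $O(\log(2\rho T))$ classes $U_q$, all with $q\le e^{\ell/100}$. Since $C_\star$ is large, Step 3 can be carried out.

Let $a=\gamma^\top\alpha\ge\ell^{-28}$ and $p(\lambda)=\phi(\lambda\alpha)$. If the step is rejected, then $p'(0)=-a$ and $p(1)-p(0)>-a/2$. Halve the interval $\ell$ times, keeping the half with the larger increment of $p$. By tameness, this finds $\lambda_1$ with $p'(\lambda_1)\ge-2a/3$. The same procedure for $p'$ on $[0,\lambda_1]$ finds a point with $p''\ge a/4$. Since $a/|\alpha|^2=q\ell^{27}$, this is the point required in Step 6.

*Step 2: Algorithm 2 is well defined.* At the start of each pass, $U$ has density $d$. Its level starts at 1 and loses at most $1/\ell$ per pass, so Lemma 3 always applies. Note that

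$$\|Q^{1/2}HQ^{1/2}\|_F^2\ge\operatorname{tr}(Q_1HQ_2H).$$

If $\theta=\sqrt d\,|He_i|$, take the singleton design at $i$ and the design of Lemma 3 for $He_i$. The right-hand side is then at least $\theta^2\ell^{-4}/2$.

If $\theta=d|v|$ with $v=Hb$, let $Q_1$ be the design for $v$, and put $y=Q_1v/\sqrt{v^\top Q_1v}$. Then $yy^\top\preceq Q_1$, and

$$|Hy|\ge b^\top Hy=\sqrt{v^\top Q_1v}\ge\sqrt d\,|v|\ell^{-2}.$$

Let $Q_2$ be the design for $Hy$. The right-hand side is then at least $(Hy)^\top Q_2(Hy)\ge\theta^2\ell^{-8}$. This justifies Step 3 in both cases.

The first value of $\theta$ is at least $\ell^{27}/8$. Lemma 2 therefore applies in Step 4 and returns $A\ge\theta\ell^{-4}$. At the new point, both matrices $Q_r^{1/2}\nabla^2\phi\,Q_r^{1/2}$ have Frobenius norm at most $A$. Their traces can thus be estimated to within $A\ell^{-20}/10$ at cost $\ell^{O(1)}$. The covariance $Q_r$ retained in Step 5 satisfies

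$$|\langle\nabla^2\phi(x),Q_r\rangle|\ge\Lambda,\qquad\Lambda:=\theta_{\rm old}\,\ell^{-25}\ge100C_0. \tag{A.9}$$

The value $\theta$ at least doubles on each pass that does not return, and it never exceeds $e^{\ell/50}$. So Algorithm 2 returns within $\ell/2$ passes. At that moment $\Theta<4\ell^{25}\Lambda$, which gives

$$\|H\|\le\ell^{27}\Lambda|U|/s,\qquad\|H\|_F^2\le\ell^{52}\Lambda^2|U|^2/s. \tag{A.10}$$

A round costs $\ell^{O(1)}$ evaluations. On any instance, its randomized estimates are all correct with probability at least $1-e^{-\ell}$.

*Step 3: every round gives progress or information.* Condition on the history before a round that does not stop. Call the round *productive* if its step is accepted with conditional probability at least $1/2$, and *informative* otherwise.

An accepted step lowers $f$ by at least $\ell^{-28}/3$, allowing for rounding. The expected number of productive rounds is therefore at most $6T\ell^{28}$.

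In an informative round, apply Lemma 4 to $S\cap U_q$, with $Y$ the transcript of the round and

$$G=\pm\frac q{|U|\Lambda}\,\Sigma H\Sigma.$$

Choose the sign so that (A.9) gives $\langle G,K_{U,s}\rangle\ge1$. Set $G=0$ if the step was accepted or an estimate was wrong. If no probe was made, take an arbitrary design, a fresh $z$ and the observed vector 0.

Condition (a) holds because $\frac12-e^{-\ell}\ge\frac13$. Condition (b) follows from (4) and $\Lambda\ge100C_0$. Condition (c), with $\Gamma=\ell^{52}$, follows from (A.10). So for some $R$, conditionally on the history,

$$qR\cdot I(S\cap U_q\cap\mathcal A_R\,;\,Y\mid\boldsymbol\omega)\ge\ell^{-58}. \tag{A.11}$$

*Step 4: the total information.* Fix $q$ and $R$. Let $\mathcal T_t$ consist of the indices whose posterior marginal was at most $2/q$ at the start of at least one of the rounds $1,\dots,t$. In round $t$ we have $U_q\subseteq\mathcal T_t$.

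Track the entropy of $S\cap\mathcal T_t\cap\mathcal A_R$ given the history and the labels. By data processing, the observations of round $t$ lower it, in expectation, by at least the mutual information in (A.11).

Adding an index to $\mathcal T_t$ raises this entropy by at most $\frac3R\cdot\frac2q\ln(eq)\le\ell/(qR)$. Indeed, the index lies in $\mathcal A_R$ with probability at most $3/R$, independently of the history, and its marginal at that time is at most $2/q$.

Each index is added at most once, and entropy is nonnegative. The expected sum over all rounds of the left-hand side of (A.11) is therefore at most $n\ell$. There are at most $\ell^2$ pairs $(q,R)$. Hence the expected number of informative rounds is at most $n\ell^{61}$, and the expected number of evaluations is $(T+k)\ell^{O(1)}$.

*Step 5: removing the prior.* When the algorithm stops, (4) shows that the posterior mean of $\|\nabla f(w)\|_*^2$ is at most $1/50$. Its output is therefore successful with probability at least $0.95$, allowing for rounding.

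Abort the run if it exceeds twenty times the bound of Step 4. Abort it also if a query leaves a large fixed ball. All displacements are bounded or Gaussian with bounded covariance, so the radius can be chosen, independently of the prior, to make this happen with probability at most $0.05$. The success probability remains above $2/3$.

With the rounding of Section 4.2, the truncated algorithm is a mixture of deterministic strategies from a finite set, and this set does not depend on the prior. Each instance determines which of these strategies succeed, so there are finitely many success patterns. We have shown that against every distribution on these patterns, some strategy succeeds with probability at least $2/3$. By von Neumann's minimax theorem, a single mixture of strategies succeeds with probability at least $2/3$ on every instance. □

### Proof of Corollary 1

Suppose the current gap is at most $\Delta'$. Apply Theorem 1 from the current point with $\varepsilon^2=\mu\Delta'$, so that $T=1/\mu$. A successful output has gap at most $\Delta'/2$. Use $J=\lceil\log_2(\Delta/\delta)\rceil$ such phases. In each phase, keep the output with the lowest loss among $O(\log(2J))$ independent runs. □

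### Proof of Theorem 2

We use the randomized construction of Carmon et al. [12, Section 5], rescaled and shifted, in the following form. For every $N$ and every sufficiently large dimension, there is a random function $h\ge0$ with $h(0)\le CN$ and $|\nabla h(0)|\ge1$, whose gradient and Hessian are $C$-Lipschitz. For any randomized algorithm, with probability at least $0.9$, each of its first $N$ queries has $|\nabla h|\ge1$.

Placing a rescaled $h$ in one layer gives the bound $cT$. It remains to prove the bound $ck$ for large $k$. Let $N=\lfloor k/10\rfloor$, and count the origin and the output among the $N$ queries.

*The construction.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and equal to 0 on $[2,\infty)$. With $e=\nabla h(0)/|\nabla h(0)|$, define

$$\bar h(y)=h(y)+\psi(|y|^2/N)\big(\tfrac12|y+e|^2-h(y)\big).$$

On $|y|^2\le2N$, the last bracket has value $O(N)$, gradient $O(\sqrt N)$ and Hessian $O(1)$. Hence $\bar h$ has $C$-Lipschitz gradient and Hessian. Also $\bar h\ge0$, $\bar h(0)=\frac12$ and $\nabla\bar h(0)=e$.

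Let $\vartheta_1,\dots,\vartheta_k$ be independent and uniform on $[0,\frac12]$. Set $\delta=c/k$ and $\eta=k^{-2}$, and give layer $i$ the score $r_i(w)=|w^{(i)}|^2/\delta^2+\vartheta_i$. For a set $I$ of layers, put

$$\chi_I(w)=\mathbb E_\xi\,\psi\Big(\max_{i\in I}\big(r_i(w)+\eta\xi_i\big)\Big),$$

where the $\xi_i$ are independent with a fixed smooth density supported on $[0,1]$. With $y=\sum_iw^{(i)}$, define

$$F_I(w)=(1-\chi_I(w))\,h(y)+\chi_I(w)\,\bar h(y).$$

Let $f_j=F_{[k]\setminus\{j\}}$ for a uniformly random layer $j$, and let $f_0=F_{[k]}$.

We have $f_j\ge0$ and $f_j(0)=\frac12$. As a function of the scores, $\chi_I$ is the convolution of a bounded function with a smooth density. It vanishes unless $|w^{(i)}|\le\sqrt2\,\delta$ for all $i\in I$. Its first three derivatives in $w$ are therefore bounded by $k^{O(1)}$. So are the Hessian of $f_j$ and the Lipschitz constant of that Hessian.

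The cutoff in $f_j$ does not depend on $w^{(j)}$, so the $(j,j)$ block of the Hessian is $O(1)$. By Young's inequality, (3) holds with $L_j=C_1$, an absolute constant, and with $L_i=k^{O(1)}$ for $i\ne j$.

*Few layers are exposed.* Say that a query *exposes* $j$ if $r_j\ge\max_{i\ne j}r_i-\eta$. Near any other query, $f_j=f_0$. The runs on $f_j$ and $f_0$ therefore make the same queries, up to and including the first one that exposes $j$.

The run on $f_j$ does not depend on $\vartheta_j$. So the probability that one of its queries has $|r_j-\max_{i\ne j}r_i|\le\eta$ is at most $4N\eta$. Outside that event, exposure requires that $j$ have the unique highest score at some query of the run on $f_0$. That run is independent of $j$, so this has probability at most $N/k\le0.1$.

*The gradient stays large.* Each query to $f_0$ can be answered with one query to $h$. With probability at least $0.9$, all of them have $|\nabla h(y)|\ge1$. At a query that does not expose $j$,

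$$\nabla_jf_j=(1-\chi)\nabla h(y)+\chi\nabla\bar h(y),\qquad\chi=\chi_{[k]}(w).$$

If $\chi=0$, this vector has norm at least 1. If $\chi>0$, then $|y|\le\sqrt2\,c$. For small $c$, both gradients then have inner product at least $3/4$ with $e$.

With probability at least $0.8-4N\eta>1/3$, every query thus has $|\nabla_jf_j|\ge3/4$. The loss $f_j/C_1$ is an instance with $L_j=1$ and $\Delta=1/(2C_1)$, and on this event the algorithm fails for $\varepsilon=1/(2C_1)$. Here $T=2C_1$. Rescaling gives any other $\varepsilon$, and enlarging $\Delta$, $\rho$ or $M$ only enlarges the class of instances. □

### Auxiliary Lemmas

Lemmas 5 and 6 use the notation from the proof of Lemma 2, with $u$ tame and $A\ge1$. In their proofs we divide $u$ by $A$, so that $A=1$, and drop the subscript.

**Lemma 5** *Let $t\in[e^{-\ell},e^\ell]$ and $\kappa_A(x,t)\ge\ell^{-6}/4$. Choose scales $t_j=2^jt_0$ for $0\le j\le J$, where $J\le3\ell$, such that $t$ is one of them, $t_0\le e^{-\ell}$ and $t_J\ge e^\ell$. For $i\le j$, let $\nu_{ij}$ be the law of the state $(x+\sqrt{rt_i}\,z,\ t_i)$. Here $z$ is standard Gaussian and $r$ is uniform on $\{0,\dots,2^{j-i}-1\}$. Then (A.4) holds for some $\nu_{ij}$.*

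*Proof* Suppose that all the expectations in (A.4) are less than $\eta=\ell^{-19}$. Write $\bar D$ for $D$ clipped to $[-1,1]$, and let $m(x',t')=\mathbb E\bar D_{x',t'}$.

In (A.3), clip the three terms $D$ at 1 and clip $X$ at 4. The identity remains true unless one of the three terms exceeds 1 in absolute value, and its error is always at most 8. Given $\xi$, the clipped $X$ has mean zero. So at every state $(x',t')$,

$$\begin{aligned}&\mathbb E_\xi\big|2\,\mathbb E_{\xi'}\bar D_{x',2t'}(\xi+\xi')-\bar D_{x',t'}(\xi)-m(x'+\xi,t')\big|\\&\qquad\le8\big(\beta(x',2t')+\beta(x',t')+\mathbb E\beta(x'+\xi,t')\big).\end{aligned} \tag{A.12}$$

Let $m_{ij}$ be the mean of $|m|$ under $\nu_{ij}$. If $x'$ is drawn from $\nu_{i+1,j}$ and $\xi\sim N(0,t_iI)$, then the equal mixture of $(x',t_i)$ and $(x'+\xi,t_i)$ has law $\nu_{ij}$. Thus (A.12) gives

$$m_{i+1,j}\le m_{ij}+12\eta.$$

At the smallest scale we claim that

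$$|m(x',t_0)|\le\min(1,|\operatorname{tr}\nabla^2u(x')|)+C\sqrt{\beta(x',t_0)}+e^{-\ell/4}.$$

This is trivial if $\beta(x',t_0)$ exceeds a small constant. Otherwise, (A.1) and the Paley–Zygmund inequality give $\|D_{x',t_0}\|_2\le C$. Clipping then changes the mean by at most $C\sqrt\beta$, and the claim follows from (A.1). Consequently $m_{ij}\le CJ\sqrt\eta$ for all $i\le j$.

Now put $g_j(z)=\bar D_{x,t_j}(\sqrt{t_j}\,z)$, and define the operator

$$(\mathcal Pg)(z)=2\,\mathbb E_{z'}\,g\big((z+z')/\sqrt2\big).$$

By (A.12), $\|\mathcal Pg_{j+1}-g_j\|_1\le2m_{j,j+1}+24\eta$. This difference is bounded pointwise by 3, so

$$\|\mathcal Pg_{j+1}-g_j\|_2\le\delta:=CJ^{1/2}\eta^{1/4}.$$

The operator $\mathcal P$ multiplies the Hermite component of degree $p$ by $2^{1-p/2}$. This factor is at most 1 for $p\ge2$ and at least 1 for $p\le1$. We iterate upward for the high degrees and downward for the low degrees:

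$$\|g_j^{\ge2}\|_2\le\|g_J\|_2+J\delta,\qquad\|g_j^{\le1}\|_2\le\|g_0^{\le1}\|_2+J\delta.$$

By (A.1), $\|g_J\|_2\le e^{-\ell/4}$, and $g_0$ is within $e^{-\ell/4}$ of an even function. The mean of $g_0$ has absolute value $m_{00}$. Hence

$$\kappa(x,t_j)=\|g_j\|_2^2\le CJ^3\sqrt\eta\le C\ell^{-13/2}$$

for every $j$. This contradicts the hypothesis. □

**Lemma 6** *From a state $(x,t)$ one can draw a random state, without evaluating $u$, that has the following property. If $\beta_A(x,t)\ge\beta\ge\ell^{-20}$, then the new state has $\kappa_A\ge\ell^{-5}$ with probability at least $\beta^2\ell^{-11}$.*

*Proof* We describe four random states, and the procedure chooses one of them uniformly. Let $W$ be a standard Brownian motion, and put

$$\psi(z)=\min\big(1,|D_{x,t}(\sqrt t\,z)|\big),\qquad g(z)=\frac{\nabla u(x+\sqrt t\,z)-\nabla u(x)}{\sqrt t}.$$

Draw $\tau$ as in Lemma 7. The first state is $(x_1,t_1)=(x+\sqrt t\,W_\tau,(1-\tau)t)$. By the definition of $D$,

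$$D_{x,t}(\sqrt t\,W_1)-D_{x,t}(\sqrt t\,W_\tau)=g(W_\tau)^\top(W_1-W_\tau)+(1-\tau)D_{x_1,t_1}\big(\sqrt t\,(W_1-W_\tau)\big).$$

The quantity $\mathcal V_\tau$ of Lemma 7 is therefore at most $2|g(W_\tau)|^2+2\kappa(x_1,t_1)$. Tameness supplies the gradient hypothesis of that lemma. So one of the events $\kappa(x_1,t_1)\ge c\ell^{-2}$ and $|g(W_\tau)|\ge c_1/\ell$ has probability at least $c\beta\ell^{-2}$. In the first case we are done.

In the second case, with probability at least $c\beta\ell^{-2}$, the value of $\tau$ satisfies

$$\Pr\big(|g(W_\tau)|\ge c_1/\ell\ \big|\ \tau\big)\ge c\beta\ell^{-2}.$$

Fix such a $\tau$. Apply Lemma 7 to $z\mapsto\min(1,\ell|g(\sqrt\tau z)|/c_1)$, and multiply the resulting random time by $\tau$ to obtain $\tau'<\tau$. With probability at least $c\beta\ell^{-4}$,

$$\mathbb E\big[\min(1,|g(W_\tau)-g(W_{\tau'})|^2)\ \big|\ \tau',W_{\tau'}\big]\ge c\ell^{-4}.$$

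Put $(x_2,t_2)=(x+\sqrt t\,W_{\tau'},(\tau-\tau')t)$. If $\tau=0$, take $(x,t)$ instead. Consider (A.3) at this state. Given $\xi$, the term $X$ is a centered Gaussian with variance $|g(W_\tau)-g(W_{\tau'})|^2/(\tau-\tau')$. Hence $\mathbb E\min(1,X^2)\ge c\ell^{-4}$, and (A.3) gives

$$\kappa(x_2,2t_2)+\kappa(x_2,t_2)+\mathbb E_\xi\,\kappa(x_2+\xi,t_2)\ge c\ell^{-4}.$$

These are the other three states. With conditional probability at least $c\ell^{-4}$, one of them has $\kappa\ge c\ell^{-4}\ge\ell^{-5}$. The overall probability is at least $c\beta^2\ell^{-10}\ge\beta^2\ell^{-11}$. □

**Lemma 7** *Let $W$ be a standard Brownian motion in $\mathbb R^n$. Let $\psi:\mathbb R^n\to[0,1]$ be locally Lipschitz, with $\psi(0)=0$, $\mathbb E|\nabla\psi(W_1)|^2\le e^\ell$ and $\Pr(\psi(W_1)=1)\ge\beta\ge e^{-\ell}$. Independently of $W$, let $\tau=0$ with probability $1/2$, and otherwise let $-\ln(1-\tau)$ be uniform on $[0,3\ell]$. Define*

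$$\mathcal V_t=\mathbb E\big[(\psi(W_1)-\psi(W_t))^2\mid W_t\big].$$

*Then $\Pr(\mathcal V_\tau\ge c\ell^{-2})\ge c\beta\ell^{-2}$.*

*Proof* If $\mathbb E\psi(W_1)>1/2$, then $\mathcal V_0\ge1/4$ and we are done. Otherwise, consider the continuous martingale $\mathcal M_t=\mathbb E[\psi(W_1)\mid W_t]$. Gaussian integration by parts and Bessel's inequality give

$$d\langle\mathcal M\rangle_t\le\frac{\operatorname{Var}(\psi(W_1)\mid W_t)}{1-t}\,dt\le\frac{\mathcal V_t}{1-t}\,dt.$$

Let $t_*=1-e^{-3\ell}$. The Gaussian Poincaré inequality gives $\mathbb E(\psi(W_1)-\mathcal M_{t_*})^2\le e^{-2\ell}$. So $\mathcal M_{t_*}-\mathcal M_0\ge1/4$ with probability at least $\beta-16e^{-2\ell}$.

The exponential inequality for continuous martingales gives

$$\Pr\Big(\mathcal M_{t_*}-\mathcal M_0\ge\tfrac14,\ \langle\mathcal M\rangle_{t_*}\le\tfrac1{64\ell}\Big)\le e^{-2\ell}.$$

With probability at least $\beta/2$, we therefore have $\int_0^{t_*}\mathcal V_t\,dt/(1-t)\ge1/(64\ell)$. On such a path, the mean of $\mathcal V_\tau$ over $\tau$ is at least $c\ell^{-2}$. Since $\mathcal V_\tau\le1$, the claim follows. □
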